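# FINITE SPEED OF PROPAGATION CHARACTERIZES CONVEX HAMILTON-JACOBI SEMIFLOWS OF PROXIMAL MAPPINGS IN DIMENSIONS TWO AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract** Rockafellar proved, under growth conditions, that proximal mappings move in a locally Lipschitz way when convex functions evolve by a Hamilton-Jacobi equation with a concave-convex Hamiltonian. A converse is established here. In dimension $n\ge 2$, consider any continuous semiflow on the set of all proximal mappings, with finite lifetimes allowed, in which disturbances of the mapping spread at locally bounded speed. It is shown to be the dynamic programming semiflow of a fully convex variational problem with a constant discount rate. No order preservation, variational structure or differentiability in time is assumed. These semiflows correspond one-to-one to pairs consisting of a real rate and a finite concave-convex Hamiltonian, taken up to an additive constant. Finite speed can be weakened to a condition that the heat semigroup only just violates. The converse is false for $n=1$.

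**Keywords:** Proximal mappings, Hamilton-Jacobi theory, convex analysis, nonlinear semigroups, finite speed of propagation, automatic regularity.

## 1. INTRODUCTION

Let $\Gamma$ be the set of lower semicontinuous, proper, convex functions on $\mathbb R^n$. To each $f\in\Gamma$, Moreau [1] attached an *envelope* and a *proximal mapping*,

$$E(z)=\min_x\big\{f(x)+\tfrac12|x-z|^2\big\},\qquad P(z)=\operatorname{argmin}_x\big\{f(x)+\tfrac12|x-z|^2\big\}.\tag{1.1}$$

Both $P$ and $Q=I-P$ are nonexpansive, $\nabla E=Q$, and

$$y\in\partial f(x)\iff (x,y)=(P(z),Q(z))\ \text{ for } z=x+y.\tag{1.2}$$

The envelope determines $f$, and the proximal mapping determines $f$ up to a constant. A finite function $E$ is an envelope if and only if $E$ and $\frac12|\cdot|^2-E$ are both convex.

Hamilton-Jacobi theory sets these objects in motion. Let $H(x,y)$ be finite on $\mathbb R^n\times\mathbb R^n$, concave in $x$ and convex in $y$. The Lagrangian

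$$L(x,v)=\sup_y\{\langle v,y\rangle-H(x,y)\}\tag{1.3}$$

is then *fully convex*, that is, convex in $(x,v)$ jointly. Given a discount rate $\rho\in\mathbb R$, put

$$f_t(x)=\inf\Big\{e^{-\rho t}f(\xi(0))+\int_0^te^{-\rho(t-s)}L(\xi(s),\dot\xi(s))\,ds\ \Big|\ \xi(t)=x\Big\},\tag{1.4}$$

where $\xi$ ranges over absolutely continuous arcs. For $\rho=0$, and under growth conditions on $H$, Rockafellar and Wolenski [2] showed that $f_t\in\Gamma$ and that Hamiltonian trajectories carry the graph of $\partial f$ exactly onto the graph of $\partial f_t$. From this global method of characteristics, Rockafellar [3] deduced that the proximal mapping $P_t(z)$ of $f_t$ is locally Lipschitz continuous in $(t,z)$.

In that work, the variational formula and its full convexity are hypotheses. We ask whether proximal mappings have any other way of evolving with comparably good behavior. To pose the question without presupposing an equation, we use semiflows.

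Let $\mathcal P$ be the set of all proximal mappings on $\mathbb R^n$, with the topology of locally uniform convergence. The sets $\mathcal P_R=\{P\in\mathcal P: |P(0)|\le R\}$ are compact. A *semiflow* $S$ assigns to each $P\in\mathcal P$ a lifetime $T(P)\in(0,\infty]$ and mappings $S_tP\in\mathcal P$ for $0\le t<T(P)$, subject to two rules.

(S1) The set $\{(t,P):0\le t<T(P)\}$ is open in $[0,\infty)\times\mathcal P$, and $(t,P)\mapsto S_tP$ is continuous on it.

(S2) $S_0P=P$, $\ T(S_sP)=T(P)-s$, and $S_tS_sP=S_{t+s}P$.

By compactness, $T_R:=\inf_{\mathcal P_R}T$ is positive. Consequently $|S_tP(0)|\to\infty$ as $t\nearrow T(P)$ whenever $T(P)$ is finite.

Write $B(z,r)$ for the closed ball. For $0<t<T_R$, we measure the influence of distant data by

$$\omega_R(t,r)=\sup\big\{|S_tP(z)-S_tP'(z)|\ :\ P,P'\in\mathcal P_R,\ |z|\le R,\ P=P'\text{ on }B(z,r)\big\},\tag{1.5}$$

which is nonincreasing in $r$, and by its integral

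$$\Omega_R(t)=\int_0^1\omega_R(t,r)\,dr.\tag{1.6}$$

Distance here refers to $z$ rather than $x$. By (1.2), it is measured along the subgradient graph in phase space.

**Theorem 1.** *Let $n\ge2$. For a semiflow $S$ on $\mathcal P$, the following are equivalent.*

(a) *For every $R$, $\ \liminf_{t\searrow0}\Omega_R(t)/t=0$.*

(b) *$S$ has finite speed of propagation: for every $R$ there is $\kappa>0$ such that $\omega_R(t,\kappa t)=0$ for all small $t$.*

(c) *$S$ is local and Lipschitz in time: for all $R,r>0$, as $t\searrow 0$,*

$$\omega_R(t,r)=o(t)\qquad\text{and}\qquad\sup\{|S_tP(z)-P(z)|:P\in\mathcal P_R,\ |z|\le R\}=O(t).$$

(d) *There are a finite concave-convex $H$ and a number $\rho$ with the following property. If $f\in\Gamma$ has proximal mapping $P$ and $t<T(P)$, then the function $f_t$ in (1.4) belongs to $\Gamma$ and has proximal mapping $S_tP$.*

*The semiflow determines $\rho$, and it determines $H$ up to an additive constant. Every pair $(H,\rho)$ arises from exactly one semiflow.*

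The implication from (c) to (d) is a converse to the Lipschitz theorem of [3], taken in its uniform form. The implication from (b) to (d) shows that the Lipschitz property need not even be assumed. Finite speed produces it, along with a Hamiltonian, the concavity-convexity of that Hamiltonian, a comparison principle and a method of characteristics. Examples in Section 5 show that (a) cannot be relaxed to $\Omega_R(t)=O(t)$, that neither half of (c) suffices, and that $n\ge2$ is needed.

The closest earlier results are the axiomatic descriptions of viscosity semigroups by Alvarez, Guichard, Lions and Morel [6] and by Biton [7]. They assume order preservation and regularity in time in addition to locality. Order preservation also underlies the generator theory in [8] and the characterization by Artstein-Avidan and Milman [9] of the order isomorphisms of $\Gamma$. Rockafellar [5] studied the semigroups that a given convex Lagrangian generates. Locality without order is the hypothesis in nonlinear versions of Peetre's theorem [10], which concern a single operator on smooth sections, and in Knoerr's theorem [11] that continuous local functionals on finite convex functions are valuations. Theorem 1 has neither an order nor a generator to start from.

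Section 2 constructs the semiflow of a pair $(H,\rho)$. The converse occupies Sections 3 and 4. Its main device is a way of gluing convex functions along thin corridors, which shows that a short step of $S$ depends only on first-order data, up to an error of order $\Omega_R(t)$.

## 2. HAMILTON-JACOBI SEMIFLOWS

This section adapts [2], [3], [4] to allow for discounting and the absence of growth conditions. Fix $n\ge1$, a finite concave-convex $H$ and $\rho\in\mathbb R$.

We use the following facts from [12, §§35, 37]. The function $H$ is locally Lipschitz continuous. The mapping $\partial_xH\times\partial_yH$ has nonempty compact convex values and closed graph, and it is locally bounded. The mapping $(-\partial_xH)\times\partial_yH$ is monotone. Here $\partial_x$ is taken in the concave sense.

A *Hamiltonian trajectory* is an absolutely continuous pair $(\xi,\eta)$ with

$$\dot\xi\in\partial_yH(\xi,\eta),\qquad-\dot\eta-\rho\eta\in\partial_xH(\xi,\eta)\quad\text{a.e.}\tag{2.1}$$

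Consider a family of functions $g_t\in\Gamma$ with envelopes $E_t$, proximal mappings $P_t$, and $Q_t=I-P_t$. We call it a *solution* if $E_t(z)$ is continuously differentiable in $(t,z)$ and

$$\frac{\partial}{\partial t}E_t(z)=-\rho\,g_t(P_t(z))-H(P_t(z),Q_t(z)).\tag{2.2}$$

For $\rho=0$ this is the envelope equation of [4]. Note that $g_t(P_t(z))=E_t(z)-\frac12|Q_t(z)|^2$.

**Theorem 2.** *Each $f\in\Gamma$ is the initial value of a unique maximal solution of (2.2). On its interval of existence this solution is given by (1.4), the infimum is attained when finite, and*

$$y\in\partial f_t(x)\iff\begin{cases}(x,y)=(\xi(t),\eta(t))\text{ for a Hamiltonian trajectory}\\ \text{on }[0,t]\text{ with }\eta(0)\in\partial f(\xi(0)).\end{cases}\tag{2.3}$$

*The proximal mappings of the maximal solutions form a semiflow satisfying (b) and (c).*

**Proof.** *Step 1: a discrete step.* Let $g\in\Gamma$ have envelope $E$ and proximal mapping $P\in\mathcal P_R$. For $\varepsilon>0$ and $\theta=e^{-\rho\varepsilon}$, define the lower semicontinuous convex function

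$$g^+(x)=\theta\sup_y\{\langle x,y\rangle-g^*(y)-\varepsilon H(x,y)\}.$$

Let $|z|\le M$, and let $\kappa$ bound the subgradients of $H$ where $|x|,|y|\le R+M+2$. When $\varepsilon$ is small in terms of $R$ and $M$, the correspondence

$$(\zeta,v,p)\mapsto\{z-\varepsilon v+\theta\varepsilon p+(1-\theta)Q(\zeta)\}\times(\partial_yH\times\partial_xH)\big(P(\zeta)+\varepsilon v,\,Q(\zeta)\big)$$

maps $B(z,1)\times B(0,\kappa)\times B(0,\kappa)$ into itself. Kakutani's theorem provides a fixed point. Put

$$(x,y)=(P(\zeta),Q(\zeta)),\qquad x^+=x+\varepsilon v,\qquad y^+=\theta(y-\varepsilon p).\tag{2.4}$$

Then $x^++y^+=z$. Since $x^+\in\partial g^*(y)+\varepsilon\partial_yH(x^+,y)$, the supremum defining $g^+(x^+)$ is attained at $y$. Hence

$$g^+(x^+)=\theta\big[g(x)+\varepsilon\langle v,y\rangle-\varepsilon H(x^+,y)\big],\qquad y^+\in\partial g^+(x^+).$$

Thus $g^+\in\Gamma$, and its proximal mapping and envelope satisfy $P^+(z)=x^+$ and $E^+(z)=g^+(x^+)+\frac12|y^+|^2$. Expanding $E$ about $\zeta$ gives $E(z)=g(x)+\varepsilon\langle v,y\rangle+\frac12|y^+|^2+O(\varepsilon^2)$. Therefore

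$$\begin{aligned}P^+(z)&=P(z)+O(\varepsilon),\\ E^+(z)&=E(z)+(\theta-1)g(P(z))-\varepsilon H(P(z),Q(z))+O(\varepsilon^2),\end{aligned}\tag{2.5}$$

uniformly for $P\in\mathcal P_R$ and $|z|\le M$.

*Step 2: local existence.* Iterate this step. By (2.5) at $z=0$, the iterates stay in $\mathcal P_{R+1}$ for a time $\tau(R)>0$ independent of $\varepsilon$. By (2.5) and the Arzelà-Ascoli theorem, the envelopes and proximal mappings converge locally uniformly on $[0,\tau(R)]\times\mathbb R^n$ along a sequence $\varepsilon\to0$. The limit satisfies the integrated form of (2.2), so it is a solution. Moreover

$$P_t\in\mathcal P_{R+1},\qquad |P_t(z)-P_s(z)|\le C(R,M)|t-s|\quad\text{for }|z|\le M.\tag{2.6}$$

Now let $|z|\le M$, and let $t$ be small in terms of $R$ and $M$. Following (2.4) backward from $z$ produces Euler polygons for (2.1) along which $|x+y|\le M+1$. The convergence theorem for upper semicontinuous convex-valued inclusions [13, §1.4] yields a Hamiltonian trajectory on $[0,t]$ with $\xi(t)+\eta(t)=z$ and $|\xi+\eta|\le M+1$. It *lies on the graphs*, meaning that $\eta(s)\in\partial g_s(\xi(s))$ for every $s$.

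*Step 3: domain of dependence.* Take two solutions whose proximal mappings stay in $\mathcal P_{R+1}$. By (2.2), the function $d=e^{\rho t}(E_t-E_t')$ satisfies $|\partial_td|\le\kappa|\nabla d|$ for $|z|\le M+3$, with $\kappa=\kappa(R,M)$. For balls contained in $B(0,M+3)$, it follows that

$$E_0=E_0'\text{ on }B(z_0,r)\quad\Longrightarrow\quad E_t=E'_t\text{ on }B(z_0,r-\kappa t).\tag{2.7}$$

The argument is Haar's [14]. Let $\gamma>0$, and suppose $d-\gamma t$ attains its maximum over a truncation of the cone $|z-z_0|\le r-\kappa t$ at a positive time. Every direction $(-1,\kappa e)$ with $|e|=1$ is admissible there, so $\partial_td\ge\gamma+\kappa|\nabla d|$, a contradiction. The same applies to $-d$.

*Step 4: characteristics of an arbitrary solution.* Let $(g_s)$ be any solution on $[0,t]$ with $g_0=f$, and choose $R$ with $P_s\in\mathcal P_R$ throughout. By (2.7), the solution agrees on any given ball, for a short time, with the one constructed in Step 2 from any of its states. Hence a trajectory on the graphs can be continued backward from any point with $|x+y|\le M$, either to time $0$ or for a length of time depending only on $R$ and $M$.

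We claim that these continuations stay bounded. Let $(\xi,\eta)$ be a trajectory on the graphs over $[s,t]$ with a given endpoint. For $|a|,|b|\le R+1$, monotonicity of $(-\partial_xH)\times\partial_yH$ between $(\xi,\eta)$ and $(a,b)$ gives

$$\frac{d}{ds}\Big[e^{\rho s}\langle\xi-a,\eta-b\rangle\Big]\ge-C(1+|\xi|+|\eta|).$$

Therefore $\langle\xi(s)-a,\eta(s)-b\rangle\le C+C\int_s^t(|\xi|+|\eta|)$. Choose $a=P_s(0)-e'$ and $b=Q_s(0)-e''$, where $e'$ and $e''$ are unit vectors along $\eta(s)-Q_s(0)$ and $\xi(s)-P_s(0)$, respectively. By monotonicity of $\partial g_s$, the left side is then at least $|\xi(s)|+|\eta(s)|-2R-1$. Gronwall's lemma proves the claim.

Thus every point of the graph of $\partial g_t$ is the endpoint of a trajectory on the graphs over all of $[0,t]$. Differentiating $g_s(\xi)=E_s(\xi+\eta)-\frac12|\eta|^2$ along it and using (2.2), we obtain

$$e^{\rho t}g_t(\xi(t))=e^{\rho s}g_s(\xi(s))+\int_s^te^{\rho s'}L(\xi,\dot\xi)\,ds'.\tag{2.8}$$

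*Step 5: the variational formula.* Let $J$ be the functional minimized in (1.4). For any Hamiltonian trajectory $(\xi,\eta)$ and any arc $\xi'$,

$$L(\xi',\dot\xi')\ge\langle\dot\xi',\eta\rangle-H(\xi',\eta)\ge L(\xi,\dot\xi)+\langle\eta,\dot\xi'-\dot\xi\rangle+\langle\dot\eta+\rho\eta,\xi'-\xi\rangle.$$

If $\eta(0)\in\partial f(\xi(0))$, integration gives $J(\xi')\ge J(\xi)+\langle\eta(t),\xi'(t)-\xi(t)\rangle$. So $\xi$ is optimal and $\eta(t)\in\partial f_t(\xi(t))$. In view of Step 4, $f_t$ majorizes every supporting affine function of $g_t$. Hence $f_t\ge g_t$.

For the opposite inequality, let $g_t(x)<\infty$. Choose points $x_k\to x$ with $\partial g_t(x_k)\ne\emptyset$ and $g_t(x_k)\to g_t(x)$, and let $\xi_k$ be the arcs from Step 4. By (1.3) and the concavity of $H(\cdot,y)$, for each $K$ there is $C_K$ with

$$L(x',v)\ge K|v|-C_K(1+|x'|)\quad\text{for all }x',v.\tag{2.9}$$

Also $g_s\ge-C(1+|\cdot|)$ uniformly on $[0,t]$. Using (2.8) and (2.9) with $K$ large, we get $|\xi_k(s)|\le C+C\int_s^t|\xi_k|$, so the arcs are uniformly bounded. Then (2.9) makes the derivatives $\dot\xi_k$ uniformly integrable, and a subsequence of the arcs converges weakly in $W^{1,1}$ to an arc $\xi$ ending at $x$. The functional $J$ is convex, and lower semicontinuous by Fatou's lemma, so $J(\xi)\le g_t(x)$.

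This proves that $g_t=f_t$, with attainment. Uniqueness and (2.3) follow.

*Step 6: the semiflow.* Adding a constant $c$ to $f$ adds $e^{-\rho t}c$ to $f_t$. Maximal solutions therefore define $T$ and $S$ on $\mathcal P$, and (S2) holds. Locally uniform limits of solutions, taken at the level of envelopes, are solutions. Hence (2.6) and uniqueness give continuity of $S$ on $[0,\tau(R)]\times\mathcal P_R$. Composing finitely many such steps along a compact piece of an orbit gives (S1). Finally, (2.7) gives (b), and (b) together with (2.6) gives (c). □

Lifetimes can be finite. For example, let $L(x,v)=\frac12|v|^2$ when $v_1\ge x_1^2$ and $L=\infty$ otherwise. No arc of finite cost starting with $x_1=1$ survives to time $1$. Under the hypotheses of [2], [3], on the other hand, $P_t(0)$ is continuous on $[0,\infty)$, so all lifetimes are infinite.

## 3. GLUING ALONG CORRIDORS

From here through Section 4, $n\ge2$ and $S$ is an arbitrary semiflow.

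The *element* of $f\in\Gamma$ at $z$ is the triple $\sigma=(x,y,\alpha)=(P(z),Q(z),f(P(z)))$. Two triples are *compatible* if

$$\alpha'\ge\alpha+\langle y,x'-x\rangle\qquad\text{and}\qquad\alpha\ge\alpha'+\langle y',x-x'\rangle.\tag{3.1}$$

Any two elements of one function are compatible. Conversely, the members of any nonempty, pairwise compatible family are elements of a single $f\in\Gamma$, namely the supremum of the affine functions $\alpha+\langle y,\cdot-x\rangle$.

Gluing is easier in other coordinates. As $E$ ranges over all envelopes, $u=2E-\frac12|\cdot|^2$ ranges over the class $\mathcal U$ of differentiable functions with nonexpansive gradient, and $\nabla u=I-2P$. The *jet* $(z,c,w)=(z,u(z),\nabla u(z))$ corresponds to the element

$$x=\tfrac12(z-w),\qquad y=\tfrac12(z+w),\qquad\alpha=\tfrac12c+\tfrac14|z|^2-\tfrac12|y|^2.$$

Substitution turns (3.1) into the inequality $D\ge0$, where

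$$D=|z-z'|^2-|w-w'|^2-\big|4(c-c')-2\langle w+w',z-z'\rangle\big|.\tag{3.2}$$

So *a family of jets belongs to a single function in $\mathcal U$ exactly when $D\ge0$ for every pair.* This is the extension theorem of Wells [15] and Le Gruyer [16]; see [17] for a related treatment by convex analysis.

A function in $\mathcal U$ may admit no compactly supported perturbation within $\mathcal U$, so partitions of unity are not available. The next lemma replaces them. Fix a unit vector $e$ and put $\delta=10^{-4}$.

**Lemma 1.** *Suppose $u\in\mathcal U$ and $\varphi\in\delta\,\mathcal U$ have the same jet at $z_0$ and agree where $|z-z_0|\ge r$. Let $K_\pm$ be the closed $\delta r$-neighborhoods of the rays $z_0\pm[0,\infty)e$. Then there are $u',u''\in\mathcal U$ such that*

$$\begin{aligned}u'&=u\ \text{ on }K_+, &\qquad u'&=\varphi\ \text{ where }|z-z_0|\ge5r,\\ u''&=u'\ \text{ on }K_-, &\qquad u''&=\varphi\ \text{ where }|z-z_0|\ge r/2.\end{aligned}$$

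**Proof.** The classes $\mathcal U$ and $\delta\,\mathcal U$ are invariant under translations, addition of affine functions and the scalings $u\mapsto r^2u(\cdot/r)$. We may therefore assume that $z_0=0$, $r=1$, and the common jet is zero.

Let $(a,c,w)$ be a jet of any function in $\mathcal U$ having zero jet at $0$. Then $|w|\le|a|$ and $|4c-2\langle w,a\rangle|\le|a|^2-|w|^2$. Let $(b,c',w')$ be a jet of $\varphi$, so that $|w'|\le\delta|b|$ and $|c'|\le\frac12\delta|b|^2$. Expanding (3.2) for this pair gives

$$D\ge(1-5\delta)|b|^2-2\big(\langle a,b\rangle+|a||b|\big)-4\delta|a||b|.\tag{3.3}$$

The right side is nonnegative in each of the following cases:

(i) $|b|\ge5|a|$;

(ii) $a\in K_+$, $\ b\in K_-$, $\ |a|\le1$ and $\frac1{10}\le|b|\le5$.

In case (i) it is at least $(\frac15-6\delta)|b|^2$. In case (ii), $a$ and $b$ are within $\delta$ of points $se$ and $-s'e$ with $0\le s\le1$ and $0\le s'\le5$. Then $\langle a,b\rangle+|a||b|\le2\delta(s+s'+\delta)\le14\delta$, so $D\ge(1-5\delta)/100-48\delta>0$.

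To construct $u'$, prescribe the jets of $u$ on $K_+$ and those of $\varphi$ on $\{b\in K_-:|b|\ge\frac1{10}\}\cup\{|b|\ge5\}$. The jets of $u$ at points with $|a|\ge1$ are jets of $\varphi$. All other mixed pairs fall under (i) or (ii). Hence an extension $u'\in\mathcal U$ exists, and its jet at $0$ is zero.

To construct $u''$, prescribe the jets of $u'$ on $K_-$ and those of $\varphi$ on $\{|b|\ge\frac12\}$. The jets of $u'$ at points of $K_-$ with $|a|\ge\frac1{10}$ are jets of $\varphi$. All other mixed pairs fall under (i). □

Now fix a small $t>0$. If $u\in\mathcal U$ corresponds to $P$, let $\hat u\in\mathcal U$ correspond to $S_tP$. It is determined up to a constant, which will always cancel. By (1.5), if $u_1=u_2$ on $B(z,s)$, then

$$|\nabla\hat u_1(z)-\nabla\hat u_2(z)|\le2\omega_R(t,s),\tag{3.4}$$

provided that $|z|\le R$ and both proximal mappings lie in $\mathcal P_R$.

We write $O(\Omega)$ for a quantity bounded in absolute value by $C\,\Omega_R(t)$ for all $t\in(0,T_R)$. The constants $C$ and $R$ may depend on $n$ and on the bounds imposed on the data, but not on $t$ or on the particular functions.

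**Lemma 2.** *Under the hypotheses of Lemma 1, with given bounds on $|z_0|$, $|\nabla\varphi(z_0)|$ and $r$,*

$$\Delta(u,r):=(\hat u-\hat\varphi)(z_0)-(\hat u-\hat\varphi)(z_0+6re)=O(\Omega).$$

**Proof.** All the functions used below have gradient $\nabla\varphi(z_0)$ at $z_0$, and all the paths lie in $B(z_0,6r)$. One value of $R$ therefore serves in every application of (3.4). With $u',u''$ from Lemma 1, make three comparisons.

To pass from $\Delta(u,r)$ to $\Delta(u',r)$, integrate $\nabla\hat u-\nabla\hat u'$ along the segment from $z_0$ to $z_0+6re$.

To pass from $\Delta(u',r)$ to $\Delta(u'',r)$, integrate $\nabla\hat u'-\nabla\hat u''$ along the segment from $z_0$ to $z_0-6re$, and then along a half-circle centered at $z_0$ to $z_0+6re$. This is where $n\ge2$ is used.

To pass from $\Delta(u'',r)$ to $\Delta(u'',r/2)$, integrate $\nabla\hat u''-\nabla\hat\varphi$ along the segment from $z_0+3re$ to $z_0+6re$.

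In each comparison the two initial functions agree within distance $\delta r$ of the path. The total length of the paths is less than $34r$, so

$$|\Delta(u,r)-\Delta(u'',r/2)|\le68\,r\,\omega_R(t,\delta r).$$

The function $u''$ satisfies the hypotheses of Lemma 1 with radius $r/2$. Iteration produces functions $u_k$ with radii $r_k=2^{-k}r$. Since $S_t\mathcal P_R$ is compact, the gradients $\nabla\hat u_k$ are uniformly bounded near $z_0$, and $\Delta(u_k,r_k)\to0$. Because $\omega_R(t,\cdot)$ is nonincreasing,

$$|\Delta(u,r)|\le68\sum_{k\ge0}r_k\,\omega_R(t,\delta r_k)\le\frac{136}{\delta}\int_0^{\delta r}\omega_R(t,s)\,ds=O(\Omega).\qquad\square$$

Let $X_M=[-M,M]^n$ and $\Sigma_M=X_M\times X_M\times[-nM^2,nM^2]$. If the envelope $E$ has proximal mapping $P$, write $\hat E$ for an envelope with proximal mapping $S_tP$.

**Proposition 1.** *Fix $M\ge1$. For each sufficiently small $t>0$ there are a number $\mu$ and a bounded concave-convex function $h$ on $X_M\times X_M$ such that*

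$$(E-\hat E)(z)-(E-\hat E)(z')=\mu(\alpha-\alpha')+h(x,y)-h(x',y')+O(\Omega)\tag{3.5}$$

*for every $f\in\Gamma$ whose elements $(x,y,\alpha)$ at $z$ and $(x',y',\alpha')$ at $z'$ lie in $\Sigma_M$. The constants in $O(\Omega)$ depend only on $M$ and $n$.*

**Proof.** For $|b|$ large, the triple $\sigma_*=(b,b,\frac12|b|^2)$ is compatible with every member of $\Sigma_M$. Write $\sigma+\gamma$ for $(x,y,\alpha+\gamma)$, and put $\ell=2nM^2$. Let $\Sigma$ consist of all $\sigma+\gamma$ with $\sigma\in\Sigma_M\cup\{\sigma_*\}$ and $0\le\gamma\le\ell$. The corresponding jets form a bounded set $\mathcal J$, with base points in a ball $B(0,r_0)$.

*Step 1: dependence on elements only.* Take a smooth $\chi$ that equals $1$ on $B(0,\frac12)$ and vanishes outside $B(0,1)$. For $j=(z,c,w)\in\mathcal J$, put

$$\varphi_j=\chi(\cdot/N)\,\big(c+\langle w,\cdot-z\rangle\big).$$

Choose $N>2r_0+2$, depending only on $M$ and $n$, so large that two things hold.

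First, every $\varphi_j$ lies in $\delta\,\mathcal U$. This is possible because its Hessian is $O(1/N)$.

Second, every $u\in\mathcal U$ having a jet in $\mathcal J$ agrees on $B(0,r_0+1)$ with some $v\in\mathcal U$ that vanishes outside $B(0,N)$. This is possible because the jets of such functions on $B(0,r_0+1)$ form a bounded set. By (3.2), they are compatible with all jets $(z',0,0)$ having $|z'|$ large.

Suppose $u$ has the jet $j\in\mathcal J$ at $z$. Apply Lemma 2 to $v$ and $\varphi_j$, with center $z$ and radius $2N$. Then move the reference point from $z+12Ne$ to $z_*=12Ne$. Both functions vanish within distance $1$ of that segment, so the move costs $O(\Omega)$, by (3.4) and the inequality $\omega_R(t,1)\le\Omega_R(t)$. We obtain

$$\hat v(z)-\hat v(z_*)=\Psi(j)+O(\Omega),\qquad\text{where }\Psi(j):=\hat\varphi_j(z)-\hat\varphi_j(z_*).$$

If $u$ also has the jet $j'\in\mathcal J$ at $z'$, the same holds at $z'$. Moreover $\nabla\hat u-\nabla\hat v=O(\Omega)$ on $B(0,r_0)$. Hence

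$$\hat u(z)-\hat u(z')=\Psi(j)-\Psi(j')+O(\Omega).$$

Define $F(\sigma)=\frac12(c-\Psi(j))$ when $\sigma$ corresponds to $j=(z,c,w)$. This function is bounded on $\Sigma$, by compactness of $S_t\mathcal P_R$. For elements $\sigma,\sigma'\in\Sigma$ of any $f$, we have shown that

$$(E-\hat E)(z)-(E-\hat E)(z')=F(\sigma)-F(\sigma')+O(\Omega).\tag{3.6}$$

*Step 2: dependence on $\alpha$.* Given $\sigma\in\Sigma_M$, choose $f$ with elements $\sigma$ and $\sigma_*$. The left side of (3.6) is the same for $f$ and $f+\gamma$. Therefore

$$F(\sigma+\gamma)-F(\sigma)=\beta(\gamma)+O(\Omega),\qquad\text{where }\beta(\gamma):=F(\sigma_*+\gamma)-F(\sigma_*).$$

Starting from a triple with $\alpha=-nM^2$, we deduce that $\beta(\gamma+\gamma')=\beta(\gamma)+\beta(\gamma')+O(\Omega)$ whenever $\gamma,\gamma'\ge0$ and $\gamma+\gamma'\le\ell$.

We now use Hyers's doubling argument [18]. Put $\mu=\beta(\ell)/\ell$, $\ d(\gamma)=\beta(\gamma)-\mu\gamma$ and $\bar d=\sup_{[0,\ell]}|d|<\infty$. For $\gamma\le\ell/2$ we have $|d(\gamma)|\le\frac12\bar d+O(\Omega)$. For $\gamma\ge\ell/2$ we have $|d(\gamma)|\le|d(\ell-\gamma)|+O(\Omega)$. Thus $\bar d=O(\Omega)$. With $h_0(x,y)=F(x,y,0)$, it follows that

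$$F(x,y,\alpha)=\mu\alpha+h_0(x,y)+O(\Omega)\quad\text{on }\Sigma_M.\tag{3.7}$$

*Step 3: concavity and convexity.* Let $f$ be the indicator of a point $x\in X_M$. Then $E=\frac12|\cdot-x|^2$, so $E-\hat E$ is convex. The element at $x+y$ is $(x,y,0)$. By (3.6), $h_0(x,\cdot)$ is within $O(\Omega)$ of a convex function on $X_M$.

Next let $f=\langle y,\cdot\rangle$ with $y\in X_M$. Then $E$ is affine, so $E-\hat E$ is concave. The element at $x+y$ is $(x,y,\langle x,y\rangle)$. By (3.6) and (3.7), $h_0(\cdot,y)$ is within $O(\Omega)$ of a concave function $h_1(\cdot,y)$ on $X_M$.

Finally, let $h(x,y)$ be the infimum of $\sum_i\lambda_ih_1(x,y_i)$ over all representations of $y$ as a convex combination $\sum_i\lambda_iy_i$ of points of $X_M$. This function is convex in $y$. It is concave in $x$, being an infimum of concave functions. Since $h_1(x,\cdot)$ is within $O(\Omega)$ of a convex function, $h=h_0+O(\Omega)$. Now (3.6) and (3.7) give (3.5). □

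## 4. RECOVERY OF THE HAMILTONIAN

We would like to divide (3.5) by $t$ and pass to the limit. But the semiflow is only continuous, and nothing yet bounds $\mu/t$ or $h/t$. Continuity will give information about $h$ at scattered points only. The next lemma shows that this is enough.

**Lemma 3.** *There is $\varepsilon\in(0,\frac1{72}]$, depending only on $n$, with the following property. Let $g$ be finite and concave-convex on $X_4\times X_4$. Suppose that every cube $p+X_\varepsilon\times X_\varepsilon$ with $p\in X_3\times X_3$ contains a point where $g\le1$ and a point where $g\ge-1$. Then $|g|\le9$ on $X_1\times X_1$.*

**Proof.** The function $g$ is continuous in the interior of its domain. On $X_3\times X_3$, define

$$g_1(x,y)=\min\{g(x,y'):y'\in y+X_\varepsilon\},$$

which is concave in $x$.

For fixed $y$, the convex set $\{x\in X_3:g_1(x,y)>1\}$ contains no translate of $X_\varepsilon$, by hypothesis. The volume of a convex body is at most its inradius times its surface area, so this set has volume at most $C_n\varepsilon$.

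For fixed $x$, the set $\{y\in X_3:g(x,y)>1\ge g_1(x,y)\}$ lies in $(K+X_\varepsilon)\setminus K$, where $K=\{y\in X_4:g(x,y)\le1\}$ is convex. By Steiner's formula it also has volume at most $C_n\varepsilon$.

Fubini's theorem shows that $\{g>1\}$ has measure $O(\varepsilon)$ in $X_3\times X_3$. Interchanging the variables gives the same for $\{g<-1\}$. Choose $\varepsilon$ so that $\{|g|>1\}$ has measure less than $\frac14$ there.

Suppose that a convex or concave function $\psi$ on $X_3$ satisfies $|\psi|\le A$ outside a set of measure less than $\frac12$. For any $x\in X_1$ there is $d\in X_1$ such that $x-d$, $x+d$ and $x+2d$ all avoid that set. The midpoint inequalities at $x$ and $x+d$ then give $|\psi(x)|\le3A$.

For all $y\in X_3$ outside a set of measure less than $\frac12$, this observation applies to $g(\cdot,y)$ with $A=1$. It then applies to $g(x,\cdot)$ with $A=3$, for every $x\in X_1$. □

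**Lemma 4.** *If a function $\mu\alpha+h(x,y)$ takes equal values at any two compatible triples in $\operatorname{int}\Sigma_m$, then $\mu=0$ and $h$ is constant on $\operatorname{int}(X_m\times X_m)$.*

**Proof.** The triple $(0,0,0)$ is compatible with $(d,d,\alpha)$ for all $\alpha\in[0,|d|^2]$, so $\mu=0$. The triple $(x,0,0)$ is compatible with both $(x,y,0)$ and $(0,0,0)$, so $h(x,y)=h(0,0)$. □

**Proof of Theorem 1.** Suppose (d) holds. Then $S$ agrees with the semiflow of Theorem 2 as long as both are defined. Their lifetimes agree too, since a finite lifetime forces $|S_tP(0)|\to\infty$. Thus each pair $(H,\rho)$ arises from exactly one semiflow, and (d) implies (b) and (c).

Let $\nu_R(t)$ be the supremum appearing in (c). For every semiflow, $\nu_R(t)\to0$ by compactness, and $\omega_R(t,r)\le2\nu_R(t)$ for all $r$. Under (b), therefore, $\Omega_R(t)\le2\kappa t\,\nu_R(t)=o(t)$. Under (c), dominated convergence gives $\Omega_R(t)=o(t)$. So each of these conditions implies (a).

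It remains to derive (d) from (a), and to prove the uniqueness of $(H,\rho)$.

*Step 1: summation along orbits.* Fix $m\ge1$, and abbreviate $X_s\times X_s$ to $X_s^2$. Put

$$q_1=(0,0),\quad\alpha_1=0,\qquad q_2=(b,b),\quad\alpha_2=\tfrac12|b|^2.$$

Take $|b|$ so large that $(p_1,\alpha_1)$ and $(p_2,\alpha_2)$ are compatible whenever $p_i\in q_i+X_{3m}^2$. Then take $M$ so large that $\Sigma_M$ contains $\Sigma_m$ and both sets $(q_i+X^2_{4m})\times[\alpha_i-m,\alpha_i+m]$.

By (a), there are times $t_k\to0$ at which the error in Proposition 1 is $o(t_k)$. Let $\mu_k,h_k$ be the corresponding data, and put

$$F_k(x,y,\alpha)=\mu_k\alpha+h_k(x,y),\qquad a_k=t_k+|\mu_k|.$$

Given $f\in\Gamma$ with envelope $E$ and proximal mapping $P$, let $E_s$ be the envelope with proximal mapping $S_sP$, normalized for now by $E_s(0)=E(0)$. Let $\sigma_s(z)$ be the associated element at $z$. By (S1), it is continuous in $s$. Moreover $\sigma_s(z)-\sigma_0(z)\to0$ as $s\to0$, uniformly for $P$ and $z$ in compact sets. Summing (3.5) over $N$ steps gives

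$$(E_0-E_{Nt_k})(z)-(E_0-E_{Nt_k})(z')=\sum_{i=0}^{N-1}\big[F_k(\sigma_{it_k}(z))-F_k(\sigma_{it_k}(z'))\big]+N\,o(t_k),\tag{4.1}$$

as long as the elements involved stay in $\Sigma_M$.

*Step 2: a bound on $h_k$.* Let $V_i$ be the oscillation of $h_k$ on $q_i+X_m^2$, which is finite. Take $\varepsilon$ from Lemma 3. Concavity in $x$ and convexity in $y$ give

$$|h_k-h_k(q_i)|\le2\varepsilon V_i\quad\text{on }q_i+X^2_{\varepsilon m}.\tag{4.2}$$

For each $p\in q_1+X^2_{3m}$, choose a function $f$ having the elements $(p,\alpha_1)$ and $(q_2,\alpha_2)$, at points $z$ and $z'$. These points are bounded, and the proximal mappings of these functions lie in one compact set. Hence there is $\tau>0$, independent of $p$ and $k$, such that no coordinate of $\sigma_s(z)$ or $\sigma_s(z')$ moves by more than $\varepsilon m$ during $[0,\tau]$.

Apply (4.1) with $N=\lfloor\tau/t_k\rfloor$ and $k$ large, and divide by $N$. The left side becomes $O(t_k)$, and the terms involving $\mu_k$ contribute $O(|\mu_k|)$. In view of (4.2), the average of $h_k-h_k(q_2)$ over certain points of $p+X^2_{\varepsilon m}$ has absolute value at most

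$$A=Ca_k+2\varepsilon V_2,$$

with $C$ independent of $p$ and $k$. Each such cube therefore contains a point where $h_k-h_k(q_2)\le A$ and a point where $h_k-h_k(q_2)\ge-A$. Lemma 3, rescaled, gives

$$V_1\le18A\le18Ca_k+\tfrac12V_2.$$

The same argument works with the two indices interchanged. Adding the two inequalities yields $V_1+V_2=O(a_k)$.

*Step 3: passage to the limit.* The functions $(h_k-h_k(0,0))/a_k$ are uniformly bounded on $X_m^2$. By [12, Theorem 35.5], a subsequence converges locally uniformly in the interior to a finite concave-convex function $h$. We may also assume that $t_k/a_k\to\lambda$ and $\mu_k/a_k\to\mu$, so that $\lambda+|\mu|=1$. Put $F=\mu\alpha+h(x,y)$.

Multiply (4.1) by $t_k/a_k$, take $N=\lfloor t/t_k\rfloor$, and let $k\to\infty$. The sums are Riemann sums, and we obtain

$$\lambda\big[(E_0-E_t)(z)-(E_0-E_t)(z')\big]=\int_0^t\big[F(\sigma_s(z))-F(\sigma_s(z'))\big]\,ds.\tag{4.3}$$

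This holds for every $f,z,z'$ and $t<T(P)$ for which the elements stay in $\operatorname{int}\Sigma_m$ during $[0,t]$.

Suppose $\lambda=0$. Differentiating (4.3) at $t=0$ shows that $F$ takes equal values at compatible triples. Lemma 4 then gives $\mu=0$, contradicting $\lambda+|\mu|=1$. Hence $\lambda>0$, and we set $\rho=\mu/\lambda$ and $H=h/\lambda$. This way of excluding an infinite derivative is familiar from proofs that continuous one-parameter groups are differentiable.

Differentiating (4.3) now gives

$$\frac{d}{dt}\Big|_{t=0+}\big[E_t(z')-E_t(z)\big]=\rho(\alpha-\alpha')+H(x,y)-H(x',y'),\tag{4.4}$$

where $(x,y,\alpha)$ and $(x',y',\alpha')$ are the elements of $f$ at $z$ and $z'$. The left side depends only on the semiflow, $f$ and the two points. By Lemma 4 and the normalization $H(0,0)=0$, the pairs $(H,\rho)$ obtained for different values of $m$ agree on their common domains. They define one number $\rho$ and one finite concave-convex $H$ on $\mathbb R^n\times\mathbb R^n$.

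Any pair satisfying (d) also satisfies (4.4), by Theorem 2. The uniqueness assertion therefore follows from Lemma 4 as well.

*Step 4: the equation.* Given any orbit, any $z$ and any $t<T(P)$, we may use (4.3) with $z'=0$ and $m$ large. Writing $g_t$ for the function with envelope $E_t$, we find that

$$\frac{\partial}{\partial t}E_t(z)=-\rho\,g_t(P_t(z))-H(P_t(z),Q_t(z))+\gamma(t),$$

where $\gamma$ is continuous and independent of $z$. Replace $g_t$ by $g_t+c(t)$, where $\dot c+\rho c=-\gamma$ and $c(0)=0$. The proximal mappings are unchanged, and (2.2) now holds. All first partial derivatives of $E_t(z)$ are continuous, so the family is a solution. By Theorem 2 it is given by (1.4). This proves (d). □

## 5. SHARPNESS AND CONSEQUENCES

Four examples mark the limits of Theorem 1. All have infinite lifetimes.

*The rate in (a) cannot be weakened.* Let $Z_t$ be a centered Gaussian vector with covariance $tI$, and put $S_tP(z)=\mathbb E\,P(z+Z_t)$. This is a semiflow, because Gaussian convolution preserves $\mathcal U$. The difference of two proximal mappings is nonexpansive, so

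$$\omega_R(t,r)\le\mathbb E\big[|Z_t|\,\mathbf 1_{\{|Z_t|>r\}}\big].$$

Hence $S$ is local and $\Omega_R(t)\le nt$. Yet if $P$ is the projection onto a half-space whose boundary contains $0$, then $|S_tP(0)|=\sqrt{t/2\pi}$, so (c) fails. Thus neither the bound $\Omega_R(t)=O(t)$ nor locality alone implies (d).

*Lipschitz continuity alone is not enough.* The set $\mathcal P$ is convex and contains the constant mappings, so $S_tP=e^{-t}P+(1-e^{-t})P(0)$ defines a semiflow. It satisfies the Lipschitz half of (c). It is not local, since the value $P(0)$ affects every point to first order in $t$.

*The theorem fails for $n=1$.* On the line, $w=I-2P$ ranges over all nonexpansive functions. The formula

$$w_t(z)=\max\{w(z'):|z'-z|\le t\}$$

defines a semiflow satisfying (a), (b) and (c). The data $w=0$ and $w=|z|$ agree at the origin. If (d) held, then (2.3), applied to a Hamiltonian trajectory starting from $(0,0)$, would force the evolved mappings to agree somewhere for each small $t$. But the evolved functions are $0$ and $|z|+t$.

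*The discount rate is needed.* Fix a proximal mapping $P^\circ$ with envelope $E^\circ$. The formula $S_tP=e^{-t}P+(1-e^{-t})P^\circ$ describes proximal averaging [19], and its speed of propagation is zero. Substitution in (2.2) identifies its data as

$$\rho=1,\qquad H(x,y)=\tfrac12|y|^2-E^\circ(x+y).$$

By uniqueness, it has no undiscounted representation.

Theorem 1 also reduces questions about semiflows to questions about Hamiltonians. The first part of the next result is a counterpart of the theorem of Artstein-Avidan and Milman [9], with locality in place of order. The second characterizes Moreau's regularization by locality and symmetry.

**Theorem 3.** *Let $n\ge2$, and let $S$ be a semiflow satisfying the equivalent conditions of Theorem 1.*

(i) *Suppose every $P\in\mathcal P$ has the form $S_tP'$ for some $t>0$ and $P'\in\mathcal P$. Then $f_t=e^{-\rho t}f\circ A_t+l_t$, where the $A_t$ are invertible affine mappings and the $l_t$ are affine functions, all independent of $f$.*

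(ii) *Suppose $S$ commutes with the transformations of $\mathcal P$ induced by rigid motions of the argument of $f$ and by the scalings $f\mapsto r^2f(\cdot/r)$. Then there is $c\ge0$ such that, up to an additive constant,*

$$f_t(x)=\min_{x'}\Big\{e^{-\rho t}f(x')+\frac{|x-x'|^2}{2\lambda(t)}\Big\},\qquad\lambda(t)=c\int_0^te^{\rho s}\,ds,$$

*where the formula means $f_t=e^{-\rho t}f$ if $\lambda(t)=0$.*

**Proof.** In case (i), some solution passes at a time $t_0>0$ through the indicator of any given point $x$, up to a constant. Then $E_{t_0}-E_t$ is convex for $t$ on both sides of $t_0$. Its derivative in $t$ at $t_0$ is therefore both convex and concave, and (2.2) shows that $H(x,\cdot)$ is affine. Likewise, some solution passes through any given linear function, up to a constant. There $E_{t_0}-E_t$ is concave, and it follows that $H(\cdot,y)$ is affine. Thus

$$H(x,y)=\langle Ax+a,y\rangle+\langle b,x\rangle+\text{const}.$$

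The only arcs of finite cost in (1.4) solve $\dot\xi=A\xi+a$, and their running cost is affine in the endpoint. This gives the stated form.

In case (ii), a change of variables in (1.4) shows that conjugating $S$ by one of the transformations preserves $\rho$ and replaces $H$ by $r^2H(O(x-a)/r,\,Oy/r)$, with $O$ a rotation. By uniqueness, this function differs from $H$ by a constant.

Normalize $H(0,0)=0$. Translations give $H(x,y)=h(y)+\langle b,x\rangle$. Rotations give $b=0$ and make $h$ radial. Scalings then give $h(y)=\frac c2|y|^2$, with $c\ge0$ by convexity. Minimizing in (1.4) over arcs with prescribed endpoints yields the formula. □
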